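# The Number of Damped Newton Steps along the Quasicentral Path in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argáez, Mendez, and Velázquez guide interior-point iterates by the quasicentral path, which omits the dual condition of the central path. We ask how few Newton steps this region permits. We count damped Newton steps from primal feasible points of their weighted neighborhoods of width $\gamma$, with the dual slack and the perturbation parameter chosen anew before each step. The task is to go from a central point to any later one, in a strictly feasible primal-dual pair with $n$ variables. For every $\gamma$ and even $n$, an example requires $n/2$ steps. For $\gamma\ge 60n^2$, at most $3n$ steps always suffice. For each fixed $\gamma\in(0,1]$, a number of steps polynomial in $n$ alone suffices, if the step length has to keep only the primal variable positive. In contrast, following the central path is known to require exponentially many steps in the worst case. The upper bounds are existence results, since the steps are built from the target point.

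**Keywords:** Interior-point methods, quasicentral path, linear programming, Newton's method, and iteration bounds.

## 1 Introduction

Classical path-following methods reduce the perturbation parameter from $\mu_0$ to $\mu_1$ in $O(\sqrt n\ln(\mu_0/\mu_1))$ Newton steps; see Wright [14]. Vavasis and Ye [12] obtained an iteration bound that depends only on the constraint matrix. Allamigeon, Dadush, Loho, Natura, and Végh [3] obtained the bound $O(2^nn^{1.5}\log n)$, which depends only on $n$.

Near the central path, exponential dependence on $n$ cannot be avoided. Allamigeon, Benchimol, Gaubert, and Joswig [2] constructed linear programs on which every polygonal curve that crosses a certain range of duality gaps, inside a given wide neighborhood of that path, has $2^{\Omega(n)}$ segments. Other barriers are treated in [4, 15].

The quasicentral path of Argáez and Tapia [6] keeps the primal and complementarity equations and drops the dual one. For linear programming, Argáez, Mendez, and Velázquez [5] prove a global convergence result for a damped Newton method guided by weighted neighborhoods of this region. They give no iteration bound. They also observe that the region projects onto all strictly feasible primal points, so the argument of [2] does not apply to it. This raises the question of how much the weaker notion can save.

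We show that the saving can be exponential, and we find its limit. We count damped Newton steps that start at primal feasible points of the weighted neighborhoods. Before each step, the dual slack $z$ and the parameter $\mu$ may be chosen anew, and $\mu$ need not be monotone. This freedom is not used in Algorithm 1 of [5], although resetting $z$ toward $\mu x^{-1}$ is a familiar device [13]. For the passage from a central point to any later one, we prove the following.

* Whatever the width $\gamma$, there are problems with an even number $n$ of variables that require $n/2$ steps.
* If $\gamma\ge60n^2$, then $3n$ steps suffice, and each of them keeps both $x$ and $z$ positive. The worst case is therefore of exact order $n$.
* If $0<\gamma\le1$, which covers the widths used in [5], then $O(n^{17}\gamma^{-1/2}\ln(n/\gamma))$ steps suffice. Here the step length keeps $x$ positive, while the updated $z$, which is discarded, may have any sign.

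The upper bounds do not depend on the data or on the accuracy, and they need no nondegeneracy assumption. The constructions use the target point, so they are not algorithms for solving the problem. They show that no superpolynomial lower bound in $n$ holds for this class of steps as a whole. We know of no earlier bound in the literature for damped Newton steps that is polynomial in $n$ alone. A recent preprint [16] announces a strongly polynomial algorithm for linear programming. We do not use it, and a count of arithmetic operations does not by itself bound a count of Newton steps.

The closest earlier result is Natura's strongly polynomial bound on the circuit diameter [11], which also assumes that the target is known. We borrow from [7, 11] the plan of trapping components near their target values, and from [11] an extrapolation that forces one more component down. A circuit walk may select its direction among many, whereas a narrow neighborhood leaves very little control over the Newton direction. We overcome this by a counting argument in the style of entropy compression, which goes back to Moser [10]. We also use Dikin's direction [8] and its continuous trajectories [1]. The behavior of this direction near the boundary was studied by Megiddo and Shub [9].

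### 1.1 Outline

Section 2 defines the steps that we count, and Section 3 collects their basic properties. The lower bound is proved in Section 4. Wide neighborhoods are treated in Section 5 and narrow ones in Section 6. Section 7 contains concluding remarks.

## 2 Problem Formulation

The primal and dual problems are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We assume throughout that both problems are strictly feasible.

Products, quotients, logarithms, and inequalities of vectors are componentwise, and $e=(1,\dots,1)^T$. Let $P$ be the primal feasible set, $P^o$ the set of its positive points, and $L=\ker A$. We write $v\equiv v'$ when $v-v'\in L^\perp$. The optimality gap is

$$g(x)=c^Tx-\min_{w\in P}c^Tw .$$

It is either zero on all of $P$ or positive on all of $P^o$. The central point $x(\mu)$ is the unique $x\in P^o$ with $1/x\equiv c/\mu$.

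The quasicentral path consists of the positive pairs $(x,z)$ with $Ax=b$ and $xz=\mu e$. Its weighted neighborhoods [5, Definition 5.1] are

$$\mathcal N_W(\gamma\mu)=\Big\{(x,z)>0:\ \|Ax-b\|^2+\|(xz)^{-1/2}(xz-\mu e)\|^2\le\gamma\mu\Big\}.$$

At a pair with $x\in P^o$, the Newton system for the perturbed KKT conditions is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=c-A^Ty-z,\qquad z\Delta x+x\Delta z=\mu e-xz. \tag{2}$$

The components $\Delta x$ and $\Delta z$ do not depend on $y$.

**Definition 2.1.** *Let $\gamma>0$ and $x,x^+\in P^o$. We call $x\to x^+$ a $\gamma$-step if there are $\mu>0$, $z>0$, and $\alpha\in(0,1]$ such that $(x,z)\in\mathcal N_W(\gamma\mu)$ and $x^+=x+\alpha\Delta x$, with $\Delta x$ given by (2). The step is safeguarded if also $z+\alpha\Delta z>0$.*

No fixed fraction to the boundary and no linesearch test are imposed.

For $d>0$, let $\Pi_dv$ be the unique $h\in L$ with $h/d^2\equiv v$.

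**Property 2.1.** *Two points $x,x^+\in P^o$ form a $\gamma$-step if and only if*

$$x^+=x+\Pi_d(\alpha/x-tc) \tag{3}$$

*for some $\alpha\in(0,1]$, $t>0$, and $d>0$ with*

$$\|x/d-d/x\|^2\le\gamma. \tag{4}$$

*For the corresponding $z$,*

$$(z+\alpha\Delta z)/z=e+\alpha(d^2/x^2-e)-(x^+-x)/x. \tag{5}$$

*Proof.* Put $d^2=\mu x/z$ and $t=\alpha/\mu$. Eliminating $\Delta z$ from (2) gives $\Delta x/d^2\equiv1/x-c/\mu$, which is (3). Since $xz/\mu=x^2/d^2$, membership in $\mathcal N_W(\gamma\mu)$ is (4), and the last equation of (2) gives (5). □

Inequality (4) implies

$$(\gamma+2)^{-1}\le d_i^2/x_i^2\le\gamma+2,\qquad i=1,\dots,n. \tag{6}$$

## 3 Basic Properties of the Steps

Fix $\mu_1>0$ and the target $u=x(\mu_1)$.

**Definition 3.1.** *A move with scaling $d$ is a transition (3) between points of $P^o$, with $\alpha\in[0,1]$ and $t\ge0$. It is affine if $\alpha=0$, and admissible if (4) holds. Its error is $\operatorname{dist}(x,d)=\|\ln x-\ln d\|$.*

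**Property 3.1.** *Let $x,x^+\in P^o$ satisfy $1/x^+\equiv(1-\alpha)/x+tc$, with $\alpha\in[0,1]$ and $t\ge0$. Then (3) holds with $d=\sqrt{xx^+}$. The error of this move is $\frac12\operatorname{dist}(x,x^+)$.*

*Proof.* We have $(x^+-x)/d^2=1/x-1/x^+\equiv\alpha/x-tc$. □

The next property lets us work with moves in place of steps.

**Property 3.2.** *Suppose that $K$ admissible moves lead from $x^0$ to a point $x$ with*

$$\sum_i(x_i/u_i+u_i/x_i-2)<\gamma. \tag{7}$$

*Then $K+1$ $\gamma$-steps lead from $x^0$ to $u$. If every move is affine and satisfies $x^+<2x$, the steps can be taken safeguarded.*

*Proof.* In each move keep the ratio $d/x$, and replace $\alpha$ and $t$ by $\max(\alpha,\eta)$ and $\max(t,\eta)$. The resulting points depend continuously on $\eta$. For small $\eta>0$ they lie in $P^o$, they form $\gamma$-steps, and the last one satisfies (7).

From that point, apply Property 3.1 with $x^+=u$, $\alpha=1$, and $t=1/\mu_1$. This is a $\gamma$-step by (7), and the right side of (5) equals $e$. For a step that replaces an affine move, the right side of (5) tends to $2e-x^+/x$ as $\eta\to0$. □

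We use the local inner product $\langle h,h'\rangle_x=\sum_ih_ih_i'/x_i^2$ and its norm $\|h\|_x$. If $\|h\|_x\le1/2$, then $\operatorname{dist}(x,x+h)\le2\|h\|_x$. The vector $(\Pi_xv)/x$ is an orthogonal projection of $xv$, so $\|\Pi_xv\|_x\le\|xv\|$. We also set

$$\sigma(x)=\|\Pi_xc\|_x=\max\{c^Th:\ h\in L,\ \|h\|_x\le1\}.$$

Since $x-h\in P$ for these $h$, we have $\sigma(x)\le g(x)$. Affine moves do not increase $g$.

**Property 3.3.** *Let $x\to x+p$ be an affine move and let $s\ge0$. If $x'$ and $x'+sp$ lie in $P^o$, then $x'\to x'+sp$ is an affine move with the same scaling. Its error is larger by at most $\operatorname{dist}(x,x')$.*

*Proof.* The vector $p=-t\Pi_dc$ does not involve $x$. □

We now introduce three curves that moves can follow exactly. Let $a\in P^o$, $\lambda\in[0,1]$, and $t\ge0$, with $(\lambda,t)\ne(0,0)$. Let $\xi=\xi(\lambda,t)$ minimize $(tc+\lambda/a)^Tx-\sum_i\ln x_i$ over $P^o$. It exists because $tc+\lambda/a$ is equivalent to a positive vector, and it is characterized by

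$$1/\xi\equiv tc+\lambda/a. \tag{8}$$

In particular, $\xi(1,0)=a$ and $\xi(0,1/\mu)=x(\mu)$. Differentiating (8) gives

$$\partial_t\xi=-\Pi_\xi c,\qquad\partial_\lambda\xi=-\Pi_\xi(1/a),$$

so $g(\xi)$ is nonincreasing in $t$. Multiplying (8) by $w-\xi$, for any $w\in P$, gives

$$\sum_i\frac{w_i}{\xi_i}+t\,g(\xi)+\lambda\sum_i\frac{\xi_i}{a_i}=n+t\,g(w)+\lambda\sum_i\frac{w_i}{a_i}. \tag{9}$$

Put $\rho(x)=\sum_iu_i/x_i$, and call $x$ *regular* if $\rho(x)\le2n$. With $\lambda=0$, identity (9) yields

$$\sum_i\frac{w_i}{u_i}=n+\frac{g(w)-g(u)}{\mu_1},\qquad g(u)\le n\mu_1,\qquad\rho(x(\mu_0))\le n\ \text{ for }\mu_0\ge\mu_1. \tag{10}$$

Lengths of curves are measured in the metric $\operatorname{dist}$.

**Property 3.4.** *The following statements hold.*

*(a) If $a\ge u/R$ with $R\ge1$, the curve $\xi(\lambda,0)$, with $\lambda$ going from $1$ to $1/R$, has length at most $\sqrt n\ln R$. It ends at a regular point $a'\le2nRa$.*

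*(b) Let $a$ be regular, $G\ge1$, $0<t_1\le1/\mu_1$, and $t_1g(a)\le G$. The curve $\xi(1,t)$, with $t$ going from $0$ to $t_1$, has length at most $1+4n\ln G$. Along it,*

$$u/(4n)\le\xi\le4na,\qquad\xi\ge a/(2n+G),\qquad t\,g(\xi)\le4n.$$

*(c) If $a$ is regular, the curve $\xi(\lambda,1/\mu_1)$, with $\lambda$ going from $1$ to $0$, has length at most $10n^2$ and ends at $u$.*

*For $\epsilon>0$, any of these curves of length at most $D$ can be traversed by $\lceil D/\epsilon\rceil$ moves of error at most $\epsilon$. In case (b) the moves are affine.*

*Proof.* (a) Here $\lambda/a\equiv1/\xi$, so $\|\lambda\,\partial_\lambda\xi\|_\xi\le\|e\|=\sqrt n$. Identity (9) with $w=u$ gives $\rho(a')\le n+\rho(a)/R\le2n$. With $w=a$ it gives $a'\le2nRa$.

(b) For regular $a$, $\lambda\le1$, and $t\le1/\mu_1$, identity (9) with $w=u$ gives

$$\rho(\xi)+t\,g(\xi)+\lambda\sum_i\xi_i/a_i\le4n. \tag{11}$$

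With $w=a$ it gives $\sum_ia_i/\xi_i\le2n+G$. These are the stated inequalities. The speed of the curve is $\sigma(\xi)\le\min\{g(a),4n/t\}$, and integration gives the length.

(c) By (10) and (11), $\xi\le5nu$. The speed is therefore at most $\|\xi/a\|\le5n\rho(a)\le10n^2$.

By (8), Property 3.1 applies to any two points of one curve, taken in order. In (b) we have $\alpha=0$. In (a) and (c), the passage from $\lambda$ to $\lambda'$ has $\alpha=1-\lambda'/\lambda$, with $t=0$ and $t=\alpha/\mu_1$, respectively. It remains to cut the curve into arcs of length at most $\epsilon$. □

## 4 A Lower Bound

**Theorem 4.1.** *Let $\gamma>0$, $n=2k$, $\kappa=\gamma+2$, $B=6\kappa^2$, and $E=2B^k$. Consider the problem*

$$\min\Big\{\sum_{i=1}^kE^{i-1}x_i:\ \ x_i+x_{k+i}=2\ \ (i=1,\dots,k),\ \ x\ge0\Big\},$$

*and let $\mu_0=E^k$. Every sequence of $\gamma$-steps from $x(\mu_0)$ to a point with $g(x)<1/2$ has at least $n/2$ steps. This applies in particular to the target $x(\mu_1)$ when $\mu_1<1/(2n)$.*

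*Proof.* Write $x_i=1-s_i$ and $x_{k+i}=1+s_i$. Then (3) becomes

$$s_i^+=s_i+D_i\Big(tE^{i-1}-\frac{2\alpha s_i}{1-s_i^2}\Big),\qquad D_i=\big(d_i^{-2}+d_{k+i}^{-2}\big)^{-1}.$$

If $|s_i|\le1/2$, then (6) gives $1/(5\kappa)\le D_i\le\kappa/2$, and $|2\alpha s_i/(1-s_i^2)|\le\frac83|s_i|$.

We claim that after $j\le k-1$ steps, $|s_i|\le B^j/E$ for all $i\le k-j$. At $x(\mu_0)$ we have $2s_i/(1-s_i^2)=E^{i-1}/\mu_0\le1/E$, so the claim holds for $j=0$.

Assume it for some $j<k-1$, and put $l=k-j$. Since $|s_l|\le1/2$ and $s_l^+<1$, the next step satisfies

$$tE^{l-1}\le\tfrac32\cdot5\kappa+\tfrac43\le9\kappa.$$

For $i<l$ it follows that

$$|s_i^+|\le\Big(1+\frac{4\kappa}3\Big)|s_i|+\frac{9\kappa^2}{2E}\le\frac{B^{j+1}}E.$$

This proves the claim. After fewer than $k$ steps we therefore have $g(x)\ge x_1\ge1/2$. The last assertion follows from (10). □

## 5 Wide Neighborhoods

**Theorem 5.1.** *Let $\gamma\ge60n^2$ and $0<\mu_1\le\mu_0$. For every strictly feasible pair (1), there is a sequence of at most $3n$ safeguarded $\gamma$-steps from $x(\mu_0)$ to $x(\mu_1)$.*

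*Proof.* We build affine moves from $x^0=x(\mu_0)$ until $g(x)=g(u)$. Let $\delta=1/(10n)$. At a point $x$ with $g(x)>g(u)$, put

$$\underline x=\min(x,0.9u),\qquad\overline x=\max(x,1.1u).$$

For $t\ge0$, let $w(t)$ solve

$$\min\Big\{tc^Tw+\tfrac12\|w-x\|_x^2:\ Aw=b,\ \ (1-\delta)\underline x\le w\le(1+\delta)\overline x\Big\}. \tag{12}$$

The solution is continuous in $t$, and $w(0)=x$. The point $u$ is interior to the box, and $c\notin L^\perp$. Hence $c^Tw(t)<c^Tu$ for large $t$. We take $x^+=w(t)$ for the first $t$ at which one of the following occurs:

1. $w_j=1.1u_j$ for some $j$ with $x_j>2u_j$;
2. $w_j=1.5x_j$ for some $j$ with $x_j\le0.6u_j$;
3. $c^Tw=c^Tu$.

If $x_j>0.6u_j$, then $(1+\delta)\overline x_j<2x_j$. Together with rule 2, this gives $x^+<2x$.

*Number of transitions.* Consider the first $3n$ transitions, or all of them if there are fewer. Each multiplies $\underline x_j$ by at least $1-\delta$ and $\overline x_j$ by at most $1+\delta$. Also $(1-\delta)^{3n}\ge0.7$ and $1.1(1+\delta)^{3n}<2$. Thus each index causes event 1 at most once.

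Suppose that index $j$ causes event 2 exactly $k\ge1$ times. Each occurrence multiplies $\underline x_j$ by $1.5$. Just before the last one we have

$$0.7\cdot1.5^{k-1}\,\underline x_j^0\le0.6u_j.$$

This forces $\underline x_j^0=x_j^0$, and so $k\le\frac43\,1.5^{k-1}\le\frac87u_j/x_j^0$. By (10), event 2 occurs at most $8n/7$ times in all. Event 3 therefore occurs within $\lfloor15n/7\rfloor+1\le3n-1$ transitions.

Throughout we have $x\ge0.7\min(x^0,0.9u)$, so $\rho(x)\le4n$. At the final point $\sum_ix_i/u_i=n$ by (10), so (7) holds.

*Admissibility.* Put $s=(x^+-x)/x$. If the lower bound on $w_j$ in (12) is active, then $s_j\le-\delta$. If the upper bound is active, then $s_j\ge\delta$. The multipliers of these bounds can therefore be absorbed into weights, and the optimality conditions of (12) read

$$\omega s/x\equiv-tc,$$

where $\omega\ge e$, and $\omega_j=1$ when neither bound on $w_j$ is active. Multiplying by $u-x^+$ gives

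$$\sum_j\omega_js_j\,\frac{u_j-x_j^+}{x_j}=t\,(c^Tx^+-c^Tu)\ge0. \tag{13}$$

An inactive index contributes $s_j(u_j/x_j-1-s_j)\le(u_j/x_j-1)^2/4$. These contributions total at most $(n+\rho(x)^2)/4\le17n^2/4$.

At an active lower bound, rule 1 implies $x_j\le2u_j$, so $u_j-x_j^+\ge u_j/10\ge x_j/20$. At an active upper bound, $x_j^+-u_j\ge x_j^+/11\ge x_j/11$. In both cases the contribution is at most $-\omega_j\delta/20$. Thus (13) gives

$$\sum_j\omega_j\le n+850n^3\le900n^3.$$

Set $d^2=30n\,x^2/\omega$. Then $x^+=x-\frac t{30n}\Pi_dc$, and

$$\|x/d-d/x\|^2\le\sum_j\Big(\frac{\omega_j}{30n}+\frac{30n}{\omega_j}\Big)\le60n^2.$$

Every transition is an admissible affine move, and Property 3.2 completes the proof. □

## 6 Narrow Neighborhoods

In Section 5, large weights stopped the components that were already near their targets from blocking the step. For $\gamma\le1$ such weights are not available. We instead make long affine moves toward the boundary until $\sigma$ becomes very small. Stretching the whole sequence slightly then brings a new component down to its target. The difficulty is to do this while keeping the logarithm of each reduction polynomial in $n$, so that Property 3.4(a) can repair the damage.

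Let $0<\gamma\le1$ and $\epsilon=\sqrt\gamma/5$. Since $|2\sinh s|\le2.1|s|$ for $|s|\le0.4$, every move of error at most $2\epsilon$ is admissible. We use the constants

$$N=4n^2,\qquad q=\frac\epsilon{4n},\qquad H=16n^2q^{-N},\qquad r_k=\frac\epsilon2\,(2^{n+1}H)^{-k},\qquad C=\frac{2n}{r_N},$$

$$\Lambda=C^{8n+1},\qquad Q=\Lambda^9,\qquad J=n^7,\qquad M=2Q^{3(J+1)N},\qquad R=8nM.$$

They depend only on $n$ and $\gamma$, and they satisfy

$$\Lambda\ge C\ge4nH,\qquad\ln Q=O\big(n^5\ln(n/\gamma)\big),\qquad\ln R=O\big(n^{14}\ln(n/\gamma)\big). \tag{14}$$

**Property 6.1.** *Let $x^0\in P^o$ and $g(x^0)>0$. There is a sequence of at most $N$ affine moves of error at most $\epsilon$ from $x^0$ to a point $x$ with $\sigma(x)<g(x^0)/H$. All its points lie between $x^0/M$ and $Mx^0$.*

*Proof.* Scale $c$ so that $g(x^0)=1$.

*Step 1. Reachable sets.* We construct points $x^k\in P^o$ and subspaces $V_k\subseteq L$, with $V_0=\{0\}$, such that the sets

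$$S_k=x^k+\{h\in V_k:\ \|h\|_{x^k}\le r_k\}$$

satisfy

$$S_{k+1}\subseteq S_k+\mathbb R_+p^k,\qquad p^k=-\Pi_{x^k}c/\sigma(x^k), \tag{15}$$

and such that

$$Q^{-3(J+1)}x^k\le x^{k+1}\le Q^3x^k. \tag{16}$$

Tracing (15) backward shows that every point of $S_k$ is reached from $x^0$ by $k$ affine moves through $S_0,\dots,S_k$. Their scalings are $x^0,\dots,x^{k-1}$, and their errors are at most $\epsilon$. In particular $g\le1$ on $S_k$. The points of $S_k$ lie between $x^k/2$ and $2x^k$.

We stop as soon as $\sigma(x^k)<1/H$. It suffices to arrange that this happens for some $k\le N$.

Suppose that $k<N$ and we have not stopped, and write $x,p,V$ for $x^k,p^k,V_k$. Then

$$\|p\|_x=1,\qquad c^Tp=-\sigma(x)\le-1/H,\qquad\langle p,h\rangle_x=-c^Th/\sigma(x)\quad(h\in L). \tag{17}$$

Let $\bar p$ be the orthogonal projection of $p$ on $V$ for $\langle\cdot,\cdot\rangle_x$. The next round of the construction is *short* if $\|p-\bar p\|_x>1/(4H)$, and *long* otherwise.

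In a short round, put $x^{k+1}=x+p/2$ and $V_{k+1}=V+\mathbb Rp$. If $h=v+sp$ with $v\in V$, then $|s|\le4H\|h\|_x$ and $\|v\|_x\le5H\|h\|_x$. If also $\|h\|_{x^{k+1}}\le r_{k+1}$, then $\|h\|_x\le3r_k/(16H)$. Hence $\|v\|_x\le r_k$ and $|s|<1/2$, which proves (15). Inequality (16) is clear. Each short round raises $\dim V$, so there are at most $n-1$ of them.

*Step 2. Long rounds.* The ray from $w\in S_k$ in direction $p$ leaves $P$ at the parameter $\min\{w_i/|p_i|:p_i<0\}$. This parameter is at most $H$, by (17) and $g(w)\le1$.

An affine function on a ball is nonnegative throughout, or nonpositive throughout, some sub-ball of half the radius. We compare the functions $w_i/|p_i|$ two at a time, pass to such a sub-ball, and discard the larger function. After at most $n-1$ comparisons we have an index $j$ and a ball

$$x'+\{h\in V:\ \|h\|_x\le r'\}\subseteq S_k,\qquad r'=2^{-n}r_k,$$

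all of whose rays leave $P$ at a point with $j$th component zero.

Let $\hat x=x'+\bar sp$ be the exit point for $x'$. Then $|p_j|=x_j'/\bar s\ge x_j/(2H)$. Since the round is long,

$$|\bar p_j|\ge x_j/(4H). \tag{18}$$

The exit point for $x'+h$ is $\hat x+h-(h_j/p_j)p$, and it is nonnegative. Using both $h$ and $-h$, we obtain

$$|h-(h_j/p_j)p|\le\hat x\,\|h\|_x/r'\qquad(h\in V). \tag{19}$$

Call the numbers $Q^{3s}$, $s\in\mathbb Z$, *grid values*. Choose a *level* $\ell$ among the $J$ largest grid values that do not exceed $x_j/\Lambda^2$. Put $\lambda=\ell/x_j'\le1/2$ and

$$x^{k+1}=x^+=(1-\lambda)\hat x+\lambda x',\qquad V_{k+1}=V.$$

Then $x_j^+=\ell$ and $\lambda x/2\le x^+\le2Hx$. Since $\lambda\ge Q^{-3J}/(2\Lambda^2)$, inequality (16) holds. Moreover, $\|h\|_x\le2H\|h\|_{x^+}$ and $r'=2Hr_{k+1}$. As $x^+=x'+(1-\lambda)\bar sp$, this gives (15).

From (19), $x^+\ge\hat x/2$, and $x^+\ge\lambda x'$, we get for $h\in V$ and every $i$

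$$\frac{|h_i|}{x_i^+}\le\frac{2\|h\|_x}{r'}+\frac{|h_j|}\ell\cdot\frac{\bar s|p_i|}{x_i'}\le\frac{2\|h\|_x}{r'}+2H\frac{|h_j|}\ell.$$

Both $2/r'$ and $2H$ are at most $1/r_N$. Therefore

$$C^{-1}\max\{\|h\|_x,|h_j|/\ell\}\le\|h\|_{x^+}\le C\max\{\|h\|_x,|h_j|/\ell\}\qquad(h\in V). \tag{20}$$

All choices other than the levels are made by fixed rules. We will show that the levels can be chosen so that each run of consecutive long rounds has fewer than $4n$ rounds. There are at most $n$ runs. By induction, each then starts at an index $k\le4n(n-1)=N-4n$, and the construction stops before index $N$.

*Step 3. Frames.* Consider the first $4n$ rounds of one run, or all of them if there are fewer. The space $V$ is fixed during the run. We maintain a basis $(f_\beta)$ of the linear functionals on $V$, called the frame. Let $(v^\beta)$ be its dual basis, and put $|h|_f=\max_\beta|f_\beta(h)|$. The initial frame consists of orthonormal coordinates for the local norm at the start of the run.

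We claim that after $l$ rounds the norms $|h|_f$ and $\|h\|_x$ on $V$ agree within the factor $C^{2l+1}$. In particular,

$$\Lambda^{-1}|h|_f\le\|h\|_x\le\Lambda|h|_f. \tag{21}$$

The claim holds for $l=0$. In a round with index $j$ and level $\ell$, choose $\beta$ to maximize $|v_j^\beta|$, and replace $f_\beta$ by $h\mapsto h_j/\ell$. Call the result $f'$.

We have $h_j=\sum_{\beta'}v_j^{\beta'}f_{\beta'}(h)$ and $|\bar p|_f\le\Lambda$. Hence (18) gives $|v_j^\beta|\ge x_j/(4nH\Lambda)\ge\ell$. So $f'$ is a basis, and solving for $f_\beta(h)$ gives $|f_\beta(h)|\le n|h|_{f'}$. Thus

$$|h|_{f'}\le\max\{|h|_f,|h_j|/\ell\}\le n|h|_{f'}.$$

With (20), this proves the claim for $l+1$.

*Step 4. Every replacement has a witness.* We show that, just before $f_\beta$ is replaced, at least one of the following holds:

(i) $Q^{-1}\le|c^Tv^\beta|\le Q$;

(ii) for some $i$ and some $\beta'\ne\beta$, we have $v_i^{\beta'}\ne0$ and $Q^{-1}\le|v_i^\beta/v_i^{\beta'}|\le Q$.

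Suppose that both fail. By (21), every vector of the dual basis has local norm between $\Lambda^{-1}$ and $\Lambda$. Since $\sigma(x)\le1$, we have $|c^Tv^\beta|\le\Lambda$, and therefore $|c^Tv^\beta|<1/Q$.

For each $i$ and $\beta'\ne\beta$, the smaller of $|v_i^\beta|$ and $|v_i^{\beta'}|$ is at most $1/Q$ times the larger. Hence $|\langle v^\beta,v^{\beta'}\rangle_x|\le2\Lambda^2/Q$. By (17), $|\langle\bar p,v^\beta\rangle_x|\le H/Q$. Expanding $\bar p=\sum_{\beta'}f_{\beta'}(\bar p)v^{\beta'}$ in this inner product gives

$$|f_\beta(\bar p)|\le\Lambda^2(H+2n\Lambda^3)/Q\le\Lambda^6/Q.$$

By the choice of $\beta$, we also have $|v_j^{\beta'}|\le|v_j^\beta|/Q$ for all $\beta'\ne\beta$. Consequently

$$|\bar p_j|\le|v_j^\beta|\,\frac{\Lambda^6+n\Lambda}Q\le\frac{2\Lambda^7}Q\,x_j=\frac{2x_j}{\Lambda^2},$$

which contradicts (18).

*Step 5. Counting.* Suppose that the run lasts at least $4n$ rounds however the levels are chosen. There are then $J^{4n}$ distinct sequences of levels for these rounds.

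Write each member of a frame as $f_\beta=\varphi_\beta/\ell_\beta$. Either $\varphi_\beta$ is an initial functional and $\ell_\beta=1$, or $\varphi_\beta$ is a coordinate functional and $\ell_\beta$ is the level with which it entered. In both cases $\ell_\beta$ is a grid value. To each sequence of levels we attach a record with two parts:

* for every round, the pair $(j,\beta)$ and a witness, which is either the symbol (i) or a pair $(i,\beta')$ as in (ii);
* the numbers $\ell_\beta$ after round $4n$.

The first part has at most $n^4$ possibilities per round. By (16), a level given to coordinate $j$ lies between $Q^{-12n(J+1)}$ and $Q^{12n}$ times the value of $x_j$ at the start of the run. This range contains at most $4n(J+2)+1\le8nJ$ grid values. So there are at most $n^{16n}(8nJ)^n$ records.

The record determines the sequence. The pairs $(j,\beta)$ determine the functionals $\varphi_\beta$ at all times, and hence their dual basis $(\bar v^\beta)$, with $v^\beta=\ell_\beta\bar v^\beta$. Now go backward through the rounds. If the numbers $\ell_{\beta'}$ are known after a round, they are known before it, except for the replaced $\ell_\beta$. The witness confines that number to a known interval whose endpoints have ratio $Q^2$. Such an interval contains at most one grid value. Thus every level is recovered.

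It follows that $J^{4n}\le n^{16n}(8nJ)^n$, that is, $n^4\le8$. This is false for $n\ge2$. Some choice of levels therefore ends the run in fewer than $4n$ rounds. □

For $U\ge1$, let $T(a,U)=\{i:a_i\le Uu_i\}$. We think of these indices as trapped.

**Property 6.2.** *Let $a$ be regular, $U\ge1$, $G=RU$, and $g(a)>G\mu_1$. Then $O(N+n\ln G/\epsilon)$ admissible moves lead from $a$ to a regular point $a'$ such that $T(a',2nR^2U)$ strictly contains $T(a,U)$.*

*Proof.* Follow the curve of Property 3.4(b) up to $t_1=G/g(a)$, and call its endpoint $x^0$. With $\theta_0=1/(2G)$, all points visited are at least $\theta_0a$, and

$$g(x^0)\le8n\theta_0\,g(a)\le g(a)/2.$$

Continue with the moves of Property 6.1, and denote their points by $x^0,\dots,x^K$, where $K\le N$. These points satisfy

$$2u/R\le x^k\le Ra/2. \tag{22}$$

Define $\theta_k=\min\{\theta_{k-1},\min_ix_i^k/a_i\}$ for $k\ge1$. The vector $a-x^K\in L$ has local norm at most $\sqrt n/\theta_K$ at $x^K$, and $c^T(a-x^K)\ge g(a)/2$. Hence

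$$\frac{\theta_K\,g(a)}{2\sqrt n}\le\sigma(x^K)<\frac{8n\theta_0\,g(a)}H.$$

Thus $\theta_K<q^N\theta_0$, and there is a $k$ with $\theta_k<q\theta_{k-1}$. For this $k$, some index $i_0$ has $x_{i_0}^k=\theta_ka_{i_0}$.

Cut the sequence at $x^k$. For $0\le\eta\le2\theta_k$, replace every point $x$ of the sequence from $a$ to $x^k$ by

$$x[\eta]=x+\eta(x-a).$$

This fixes $a$ and multiplies every displacement by $1+\eta$. Each point $x$ before $x^k$ satisfies $x\ge\theta_{k-1}a$, so

$$\|\eta(x-a)\|_x\le2\sqrt n\,\theta_k/\theta_{k-1}\le\epsilon/2.$$

By Property 3.3, the new sequence consists of affine moves of error at most $2\epsilon$, provided that $x^k[\eta]>0$.

For $j\in T(a,U)$, the bound $\eta\le1/G$ and (22) give

$$x_j^k[\eta]\ge2u_j/R-Uu_j/G=u_j/R.$$

On the other hand, $x_{i_0}^k[2\theta_k]=\theta_k(2\theta_k-1)a_{i_0}<0$. Hence $i_0\notin T(a,U)$, and there is a least $\eta\in[0,2\theta_k]$ for which $x_i^k[\eta]\le u_i$ for some $i\notin T(a,U)$. Let $w=x^k[\eta]$ for this $\eta$.

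If $\eta>0$, all components of $w$ outside $T(a,U)$ are at least their targets. If $\eta=0$, then (22) applies. In both cases $u/R\le w\le Ra$.

Finally, Property 3.4(a) leads from $w$ to a regular point $a'\le2nRw$. The set $T(a',2nR^2U)$ contains both $T(a,U)$ and $i$. The number of moves follows from Properties 3.4 and 6.1. □

**Theorem 6.1.** *Let $0<\gamma\le1$ and $0<\mu_1\le\mu_0$. For every strictly feasible pair (1), there is a sequence of*

$$O\big(n^{17}\gamma^{-1/2}\ln(n/\gamma)\big)$$

*$\gamma$-steps, not necessarily safeguarded, from $x(\mu_0)$ to $x(\mu_1)$. From any $x^0\in P^o$ with $x^0\ge x(\mu_1)/R_0$ and $R_0\ge1$, the same holds with $O(\sqrt{n/\gamma}\,\ln R_0)$ additional steps. The implied constants are absolute.*

*Proof.* The point $x(\mu_0)$ is regular by (10). From a general $x^0$, we first reach a regular point by Property 3.4(a).

Start with $U=1$. While the current regular point $a$ has $g(a)>RU\mu_1$, apply Property 6.2 and replace $U$ by $2nR^2U$. The trapped set grows each time, so there are at most $n$ applications. Thus $G=RU$ always satisfies $\ln G=O(n\ln R)$.

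Once $g(a)\le G\mu_1$, follow the curve of Property 3.4(b) up to $t_1=1/\mu_1$, and then the curve of Property 3.4(c) to $u$. The total number of admissible moves after the first regular point is $O(n^3\ln R/\epsilon)$. The theorem follows from (14) and Property 3.2. □

**Remark 6.1.** Damping makes a term in $\ln R_0$ unavoidable. For $\min\{x_1:x_1=x_2,\ x\ge0\}$, relations (3) and (6) give $x^+\le(\gamma+3)x$. Hence at least $\ln R_0/\ln(\gamma+3)$ steps are needed from $x(\mu_1)/R_0$.

## 7 Conclusions

We have bounded the least number of damped Newton steps between two central points when the steps start near the quasicentral path and $z$ and $\mu$ may be reset. In weighted neighborhoods of width at least $60n^2$, the worst case is of order $n$. For each fixed width used in [5], it is at least linear and at most polynomial in $n$, provided that only $x$ must stay positive along a step. The exponential obstruction known for the central path therefore does not carry over to these steps.

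The exponent in Theorem 6.1 has not been optimized. We do not know whether that theorem holds for safeguarded steps, for decreasing parameters $\mu$, or for $\gamma=0$. It also remains to find a practical rule that selects such steps without knowing the target.
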